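# A Capacity Law for Staleness Control in Asynchronous Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous decentralized federated learning (ADFL), each worker averages the cached models of its neighbors and takes a gradient step. Staleness control lets a coordinator keep workers idle. It has been observed to shorten training, but the shortest training time it can achieve has not been known. We determine this time up to a logarithmic factor for every fixed network with reversible aggregation weights. We assume smooth strongly convex losses, a small learning rate, and local updates that take independent random times of finite mean and cannot be aborted. The answer is a number $\Theta$, given by a fixed-point equation that couples each worker's time distribution with its electrical capacity in the network. Independent local timers spend at most $4\Theta$ per effective gradient step. No causal coordinator spends less than a constant times $\Theta/(1+\log H)$, where $H$ is the maximal hitting time of the network. For identical workers on tori of fixed dimension and on complete graphs we remove the logarithm. This gives an exact scalability criterion in terms of the update time $A$. The optimal time per step stays bounded on growing rings if and only if $\mathbb E A^{3/2}<\infty$, on planar tori if and only if $\mathbb E[A^2/\log(2+A)]<\infty$, and on higher-dimensional tori and complete graphs if and only if $\mathbb E A^2<\infty$.

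**Keywords:** Federated learning · Asynchronous · Decentralized · Staleness control · Random walk

## 1 Introduction

Federated learning trains a model on data held by many edge devices, called workers. In decentralized federated learning (DFL), workers exchange models with their neighbors and need no parameter server. In synchronous DFL, a worker waits for all its neighbors in every round. In asynchronous DFL (ADFL), it uses whatever models are in its cache, however stale they are.

Ma et al. [1] proposed a mechanism between these two. Workers aggregate cached models, but a lightweight coordinator decides when each of them may start its next update. The coordinator minimizes the duration of the rounds subject to a staleness budget. In their experiments, the accuracy reached in a fixed time is highest at an intermediate budget.

The budget is a proxy for the real objective, which is the time needed to train the model. We ask how short that time can be made by any coordinator, and whether a coordinator is needed at all. Three features make the question difficult:

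- **Random update times.** Every update risks a long stall, during which the worker's model is frozen. Starting updates more often also starts stalls more often.
- **Topology.** The harm done by a frozen worker depends on how much of the network depends on it during the stall.
- **Adaptivity.** A coordinator can react to a stall. It can pause a neighborhood, run regions in bursts, or let many stalls share one pause. A lower bound must cover all such strategies.

We keep the update rule of [1] on a fixed network, so updates are never aborted and cached models are never dropped or reweighted. Update times are independent with finite means, and their laws may differ between workers. The main contributions are as follows:

- For smooth strongly convex losses and small learning rates, we reduce the training time of any schedule to the speed of a random walker that the coordinator cannot see (Theorem 1). This defines the *time per step* of a policy.
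- For every reversible network we define a number $\Theta$ through electrical capacities. Independent timers achieve time per step at most $4\Theta$ (Theorem 2). No causal coordinator improves on this by more than a factor $O(1+\log H)$, where $H$ is the maximal hitting time (Theorem 3). For the weights of [1] with equal data sizes, this factor is $O(\log N)$ on $N$ workers.
- For identical workers on homogeneous networks with a doubling property, $\Theta$ is the optimum up to a constant factor (Theorem 4). This gives necessary and sufficient moment conditions for scalability on tori and complete graphs (Theorem 5).
- On these topologies, with sufficiently heavy Pareto tails, the timers beat both synchronous DFL and uncontrolled ADFL by a power of $N$ (Theorem 6).

## 2 Related Works

### 2.1 Training Time of Asynchronous Schemes

The convergence of asynchronous contractions is classical [2]. Wu et al. [3] show that cached decentralized gradient methods reach the same fixed points as their synchronous versions, with step sizes independent of the delays. Zhou and Pu [4] treat nonconvex losses under bounded delays. These works take the schedule as given.

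Several works measure wall-clock time. Hannah and Yin [5] compare synchronous and uncontrolled asynchronous iterations under exponential delays. Even et al. [6] relate gossip with heterogeneous delays to a weighted Laplacian. Tyurin and Richtárik [7] obtain nearly optimal time complexities on graphs with bounded computation and communication times. Begunov and Tyurin [8] treat sub-exponential times with a server. The lower bounds in [7,8] range over algorithms. Ours fixes the update rule and ranges over schedulers, and it holds for each reversible network and each family of time distributions with finite means.

### 2.2 Staleness Control

The convergence bounds of [1] and of its successor DySTop [9] depend on the maximal staleness. Both schedule workers through virtual queues for a prescribed budget, as age-debt scheduling does [10]. Neither bounds the training time from below.

The closest idea is due to Yates [11] and Sun et al. [12]. They show that a single source can lower its age of information by waiting between updates, especially when service times are heavy-tailed. Our timers use this effect. The new difficulty is that the workers are coupled, so the cost of one stall depends on the whole network and on the coordinator's reaction.

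Our proofs also borrow from probability. Duality between averaging and random walks is standard; see [13] for asynchronous averaging. The progress vector below is the odometer of a divisible sandpile [14] with delayed topplings, and Lemma 2 adapts the classical energy identity for relaxation methods. Lemma 6 uses the method of Coppersmith, Tetali and Winkler [15] for two walks whose moves are ordered by an adversary.

**Table 1.** Key notations.

| Symbol | Meaning |
|---|---|
| $P$, $\pi$, $H$ | Aggregation matrix, its stationary law, its maximal hitting time |
| $A_i$ | Random duration of an update of worker $i$ |
| $i_e$, $s_e$, $X_e$, $m_e$ | Worker, start time, duration and load of job $e$ |
| $K(t)$, $u_i(t)$, $U(t)$ | Hop count of the token, progress of worker $i$, mean progress |
| $\tau$, $\tau^*$ | Time per step of a policy, and its infimum over policies |
| $\theta_i$, $\Theta$ | Mean idle time of worker $i$, and $\sum_i\pi_i\theta_i$ |

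## 3 Asynchronous Decentralized Federated Learning

### 3.1 Workers and Network

There are $N\ge2$ workers, and worker $i$ has a loss function $F_i$. The aggregation matrix $P$ is stochastic, irreducible and reversible, so $\pi_iP_{ij}=\pi_jP_{ji}$ for a probability vector $\pi$. This covers the weights of [1] on any connected undirected graph. There $P_{ij}=D_j/\sum_{k\in\mathcal V_i}D_k$ for $j\in\mathcal V_i$, where $D_j$ is a data size and $\mathcal V_i$ consists of $i$ and its neighbors.

For $f,h\in\mathbb R^N$, write

$$\langle f,h\rangle=\sum_i\pi_if_ih_i,\qquad \mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{i,j}\pi_iP_{ij}(f_i-f_j)^2 .$$

Let $H\ge1$ be the largest expected number of steps that the chain $P$ needs to get from one worker to another. For the weights of [1] with equal data sizes, the commute time identity [16] gives $H\le N^3$.

### 3.2 Jobs and Policies

All workers start from the same model $\mathbf w_0$. A local update is called a *job*. A job of worker $i$ that starts at time $s$ computes

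$$\hat{\mathbf w}=\sum_jP_{ij}\mathbf w_j(s),\qquad \mathbf w_i\leftarrow\hat{\mathbf w}-\eta\nabla F_i(\hat{\mathbf w};\xi). \tag{1}$$

Here $\mathbf w_j(s)$ is the result of the last job of $j$ that ended by time $s$. The new model becomes visible to all neighbors when the job ends. Job durations at worker $i$ have the law of a random variable $A_i>0$ with $\mathbb EA_i<\infty$.

Number the jobs in order of their start. Job $e$ occupies worker $i_e$ during $[s_e,s_e+X_e)$. The list of all jobs with their times is the *schedule*. Let $\mathcal F_e$ be generated by $X_1,\dots,X_e$ and the coordinator's private randomness.

**Definition 1.** A *policy* chooses $i_e$ and $s_e$ as $\mathcal F_{e-1}$-measurable variables, so that jobs of the same worker do not overlap. Given $\mathcal F_{e-1}$, the duration $X_e$ has the law of $A_{i_e}$.

This includes the coordinator of [1]. It even allows a coordinator to learn the duration of a job as soon as the job has started.

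## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1.** Each $F_i$ is $L$-smooth and $\mu$-strongly convex, and $0<\eta<1/L$.

**Assumption 2.** Stochastic gradients are unbiased with variance at most $\sigma^2$. The samples $\xi$ are independent of each other and of the schedule.

Put $q=(1-\eta\mu)^2$. The noiseless synchronous version of (1) is a contraction in the maximum norm. Let $(\mathbf w_i^\circ)_i$ be its fixed point, and let $R=\max_i\|\mathbf w_0-\mathbf w_i^\circ\|$. The fixed point carries the usual bias of decentralized gradient descent on non-IID data. It does not depend on the schedule, so we measure the distance to it.

### 4.2 Analysis of Convergence Bounds

**A Hidden Token.** Let $Y_0,Y_1,\dots$ be a stationary Markov chain with matrix $P$, independent of the schedule. A token is placed at $Y_0$ at time $0$. On reaching a worker, it waits for the first job of that worker that starts at that time or later. This job *carries* the token. When the job ends, the token *hops* to the next worker on its path, which may be the same worker.

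Let $K(t)$ be the number of hops by time $t$. Define

$$u_i(t)=\frac{1}{\pi_i}\mathbb E[\text{hops out of }i\text{ by time }t\mid\text{schedule}],\qquad U(t)=\langle\mathbf 1,u(t)\rangle=\mathbb E[K(t)\mid\text{schedule}],$$

and let $r(t)=\mathbf 1-(I-P)u(t)$. The *load* of job $e$ is $m_e=r_{i_e}(s_e)$.

**Lemma 1.** *The progress $u_i$ changes only when a job $e$ of worker $i$ ends. It then rises by $m_e$, to $1+(Pu(s_e))_i$. Moreover $r\ge0$ and $|u_i-U|\le H$ at all times.*

*Proof.* Given the schedule, the expected number of arrivals at $i$ by time $s$, counting the initial placement, is

$$\pi_i+\sum_j\pi_ju_j(s)P_{ji}=\pi_i\big(1+(Pu(s))_i\big).$$

The hops out of $i$ by the end of job $e$ correspond exactly to the arrivals by time $s_e$. This proves the first claim. It also shows that $\pi_ir_i(t)$ is the probability that the token is at $i$, so $r\ge0$.

Thus $u\le\mathbf 1+Pu$, and $u_{Y_k}(t)+k$ is a submartingale in $k$. Starting the chain at $i$ and stopping it at $j$ gives $u_i\le u_j+H$. ∎

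In particular, $u(s_e)$ and $m_e$ are $\mathcal F_{e-1}$-measurable.

**A Key Lemma for Analysis.** No schedule can make progress very unevenly.

**Lemma 2.** *For every schedule and all times $0=t_0<\dots<t_n=T$,*

$$\sum_{k=1}^n\mathcal E\big(u(t_k)-u(t_{k-1})\big)\le2U(T),\qquad \sum_{e\text{ ended by }T}\pi_{i_e}m_e^2\le2U(T).$$

*Proof.* Put $\Delta=u(t_k)-u(t_{k-1})\ge0$. Expanding $\mathcal E(u(t_k)-\Delta)$ gives

$$\mathcal E(\Delta)+2\langle r(t_k),\Delta\rangle=2\langle\mathbf 1,\Delta\rangle+\mathcal E(u(t_{k-1}))-\mathcal E(u(t_k)). \tag{2}$$

The right sides sum to at most $2U(T)$. Since $r\ge0$, the first inequality follows.

For the second, let the $t_k$ be the times at which jobs end. The nonzero entries of $\Delta$ are then the loads of the ending jobs. Since $r_i$ does not decrease during a job of $i$, we have $r(t_{k-1})\ge\Delta$. Hence $r(t_k)=r(t_{k-1})-\Delta+P\Delta\ge P\Delta$. The left side of (2) is therefore at least $\langle\Delta,\Delta\rangle+\langle\Delta,P\Delta\rangle\ge\langle\Delta,\Delta\rangle$. ∎

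**Convergence Bound of ADFL.** Let $\mathrm{Err}(t)=\sum_i\pi_i\mathbb E[\|\mathbf w_i(t)-\mathbf w_i^\circ\|^2\mid\text{schedule}]$.

**Theorem 1.** *Under Assumptions 1 and 2, every schedule satisfies*

$$\mathrm{Err}(t)\le R^2\,\mathbb E[q^{K(t)}\mid\text{schedule}]+\eta\sigma^2/\mu. \tag{3}$$

*For $F_i(\mathbf w)=\mu\|\mathbf w\|^2/2$ with exact gradients, every schedule satisfies $\mathrm{Err}(t)\ge R^2q^{U(t)}$.*

*Proof.* Define $y_i$ like $u_i$, but give the $k$-th hop weight $q^{k-1}$. As in Lemma 1, job $e$ sets $y_i$ to $1+q(Py(s_e))_i$. So $z=\mathbf 1-(1-q)y$ starts at $\mathbf 1$, and job $e$ sets $z_i$ to $q(Pz(s_e))_i$. Summing the geometric weights gives $\langle\mathbf 1,z(t)\rangle=\mathbb E[q^{K(t)}\mid\text{schedule}]$.

An exact gradient step is $\sqrt q$-Lipschitz. By convexity, job $e$ therefore sets the mean squared error $\epsilon_i$ of its worker to at most $q(P\epsilon(s_e))_i+\eta^2\sigma^2$. Induction gives $\epsilon_i\le R^2z_i+\eta^2\sigma^2/(1-q)$. Since $1-q\ge\eta\mu$, this proves (3).

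In the quadratic case $\mathbf w_i(t)=z_i(t)\mathbf w_0$, where $z$ is defined with $\sqrt q$ in place of $q$. Two applications of Jensen's inequality finish the proof. ∎

## 5 Capacity-Based Staleness Control

### 5.1 Problem Formulation

The *time per step* of a policy is $\tau=\liminf_{T\to\infty}T/\mathbb EK(T)$. Our problem is to find

$$\textbf{(P)}:\qquad \tau^*=\inf_{\text{policies}}\tau .$$

Theorem 1 shows that this is the training time problem. Fix $\varepsilon\in(0,1)$, let $\eta\to0$, and put $k_\varepsilon=\ln\varepsilon/\ln q\sim\ln(1/\varepsilon)/(2\eta\mu)$.

- On the quadratic instance, error $\varepsilon R^2$ requires $U\ge k_\varepsilon$. By Markov's inequality, a policy with finite $\tau$ reaches this error by time $\beta\tau k_\varepsilon$ with probability at most $\beta+o(1)$.
- Suppose that $K(t)/t\to1/\tau$ almost surely. Then at time $\beta\tau k_\varepsilon$, the factor $\mathbb E[q^{K}\mid\text{schedule}]$ in (3) tends to $\varepsilon^\beta$ almost surely. So time $(1+o(1))\tau k_\varepsilon$ suffices to bring the first term of (3) down to $\varepsilon R^2$ on every instance.

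### 5.2 The Capacity Framework

For a positive vector $\theta$, put $\Theta=\sum_i\pi_i\theta_i$. The *capacity* of worker $i$ at time scale $a>0$ is

$$\operatorname{cap}_i(a)=\min_{f:\,f_i=1}\|f\|_a^2,\qquad \|f\|_a^2=\mathcal E(f)+\frac1a\sum_j\pi_j\theta_jf_j^2 .$$

It is the effective conductance from $i$ to the ground when link $ij$ has conductance $\pi_iP_{ij}$ and each worker $j$ is grounded through $\pi_j\theta_j/a$. It is nonincreasing in $a$. Keeping one term of the norm gives a lower bound, and testing an indicator and a constant gives upper bounds:

$$\pi_i\theta_i/a\le\operatorname{cap}_i(a)\le\min\{\pi_i(1+\theta_i/a),\ \Theta/a\}. \tag{4}$$

The minimizer $f=f^{i,a}$ satisfies $(Pf)_j=(1+\theta_j/a)f_j$ for $j\ne i$. Hence $f_j=\mathbb E_je^{-\zeta_i/a}$, where $\zeta_i$ is the hitting time of $i$ for the walk with exponential holding times of means $\theta$. The vector $(I-P+\operatorname{diag}(\theta)/a)f$ vanishes outside $i$, so it has the same inner product with $f$ as with $\mathbf 1$. Thus

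$$\sum_j\pi_j\theta_jf^{i,a}_j=a\operatorname{cap}_i(a). \tag{5}$$

Informally, a stall of length $a$ catches the token with probability about $a\operatorname{cap}_i(a)/\Theta$ and holds it for about $a$. Balancing this loss against idle time suggests the equations

$$\boxed{\ \pi_i\theta_i^2=2\,\mathbb E\big[A_i^2\operatorname{cap}_i(A_i)\big],\qquad i=1,\dots,N.\ } \tag{6}$$

**Lemma 3.** *System (6) has a unique positive solution, and it satisfies $\theta_i\ge2\,\mathbb EA_i$.*

*Proof.* Let $\Phi(\theta)_i=(2\mathbb E[A_i^2\operatorname{cap}_i(A_i)]/\pi_i)^{1/2}$, which is positive and finite by (4). If $\theta\le\lambda\theta'$ with $\lambda\ge1$, the capacities for $\theta$ are at most $\lambda$ times those for $\theta'$. So $\Phi(\theta)\le\sqrt\lambda\,\Phi(\theta')$. Thus $\Phi$ contracts the complete metric $\max_i|\ln(\theta_i/\theta_i')|$ by a factor $1/2$. The last claim follows from the lower bound in (4). ∎

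From now on, $\theta$ and $\Theta$ refer to this solution.

**Algorithm 1. ADFL with local timers**

1. Before training, solve (6) by iterating $\theta\leftarrow\Phi(\theta)$.
2. Each worker $i$ repeats the following, independently of the others:
   - stay idle for an exponential time with mean $\theta_i$;
   - run job (1) on the cached models and send the result to its neighbors.

### 5.3 Performance Analysis

**Theorem 2.** *For every reversible network and all duration laws with finite means, Algorithm 1 satisfies*

$$\mathbb EK(T)\ge\frac{T}{4\Theta}-H-1\quad\text{for all }T.$$

*Hence its time per step is $\tau\le4\Theta$. Moreover, $K(t)/t\to1/\tau$ almost surely.*

*Proof.* Give worker $j$ a Poisson clock of rate $1/\theta_j$, and start a job at each ring that finds it idle. Let $n_j$ be the expected number of carrying jobs that $j$ starts by time $T$. This is at most the expected number of arrivals at $j$. By Lemma 1, $n_j\le\pi_jM$, where $M=\mathbb EK(T)+H+1$.

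The time that the token spends at $j$ during $[0,T]$ has three parts:

- it waits while $j$ is idle, for expected time $\theta_jn_j$;
- it is carried, for expected time at most $n_j\mathbb EA_j\le\theta_jn_j/2$;
- it is *blocked* by a job that started before its arrival, for an expected time that we call $B_j$.

Consider a job of duration $a$ that starts at worker $i$ at time $s$, while the token is elsewhere. If the token next reaches $i$ at time $s+\zeta$, the job blocks it for $(a-\zeta)^+\le ae^{-\zeta/a}$. At each worker on its way, the token waits at least until the next ring of that worker's clock. So, with $f=f^{i,a}$, the conditional mean of $e^{-\zeta/a}$ is at most

- $f_j$, if the token is waiting or blocked at $j$;
- $e^{-x/a}(Pf)_j=e^{-x/a}(1+\theta_j/a)f_j$, if $j$ is carrying it with remaining time $x$.

Over one carrying job of duration $X$, the second bound integrates to at most $\min(X,a)(1+\theta_j/a)f_j\le(X+\theta_j)f_j$.

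Worker $i$ starts jobs at rate at most $1/\theta_i$, with fresh durations. Put $\beta=\max_jB_j/(\pi_j\theta_j)$. Integrating over $s$ and using (5) and (6),

$$B_i\le\frac1{\theta_i}\mathbb E\Big[A_i\sum_jf_j^{i,A_i}\big(B_j+\tfrac52\theta_jn_j\big)\Big]\le\frac{\beta+\frac52M}{\theta_i}\,\mathbb E[A_i^2\operatorname{cap}_i(A_i)]=\big(\beta+\tfrac52M\big)\frac{\pi_i\theta_i}2 .$$

Hence $\beta\le\frac52M$. Adding the three parts over all workers gives $T\le(1+\frac12+\frac52)M\Theta$, which is the claimed inequality.

Finally, the long-run fraction of time at which all workers are idle is $\prod_i\theta_i/(\theta_i+\mathbb EA_i)>0$. The entrances to this memoryless state therefore have finite mean spacing. The token's positions at these entrances form a finite irreducible chain, since a cycle may consist of a single job at the token's worker. The renewal reward theorem shows that $K(t)/t$ converges to a constant, almost surely and in mean. ∎

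**A Lower Bound on Every Network.** Fix a policy and a horizon $T$ with $\bar U:=\mathbb EK(T)\ge4H$. We may assume that no job starts at or after $T$. Define

$$v=\frac T{\bar U},\qquad Q_i=\mathbb E\sum_{e:\,i_e=i}m_e^2,\qquad b_i=\frac{TQ_i}{\bar U^2}.$$

The number $b_i$ acts as the time between useful jobs of worker $i$. The token makes at most one hop after $T$, so Lemma 2 gives $\sum_i\pi_iQ_i\le2(\bar U+1)$. Together with Lemma 1, this yields

$$\sum_i\pi_ib_i\le3v,\qquad \tfrac34\bar U\le\mathbb Eu_i(T)\le\mathbb E\sum_{e:\,i_e=i}m_e\le\bar U+H+1\le\tfrac32\bar U. \tag{7}$$

The next lemma is the main step. A stall leaves a dent in the progress vector, whatever the coordinator does. Stalls are unpredictable, so their dents are orthogonal, and Lemma 2 bounds their total energy.

**Lemma 4.** *For $0<a\le T$,*

$$\sum_{i:\,32b_i\le a}\frac{a^2\operatorname{cap}_i(a)\Pr(A_i>a)}{b_i}\le2^{13}(v+\Theta).$$

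*Proof.* Put $t_n=\min(na,T)$. This cuts $[0,T)$ into $\nu\le2T/a$ windows $[t_n,t_{n+1})$. Let $\Delta^n=u(t_{n+1})-u(t_n)$ and $\kappa=a/(16v)$. Slice each increment, coordinatewise, into layers

$$W^{n,j}=\min\{(\Delta^n-j\kappa)^+,\kappa\},\qquad j=0,1,\dots$$

Across any link, the differences of the layers have the same sign and sum to the difference of $\Delta^n$. Hence $\sum_j\mathcal E(W^{n,j})\le\mathcal E(\Delta^n)$. Also $\sum_j(W_i^{n,j})^2\le\kappa\Delta_i^n$. By Lemma 2 and (7),

$$\sum_{n,j}\mathbb E\|W^{n,j}\|_a^2\le2\bar U+\frac{\kappa\Theta}a\cdot\frac32\bar U\le\frac{2T(v+\Theta)}{v^2}. \tag{8}$$

Let job $e$ start at worker $i$ in window $n$. Put

$$x_e=u_i(s_e)-u_i(t_n),\qquad j_e=\lceil x_e/\kappa\rceil,\qquad Z_e=\mathbb E[W_i^{n,j_e}\mid\mathcal F_{e-1}].$$

The indices $i,n,j_e$ are $\mathcal F_{e-1}$-measurable. If $X_e>a$, the job outlasts the window, so $\Delta_i^n=x_e$ and $W_i^{n,j_e}=0$. On this event, the martingale difference $\mathbb E[W^{n,j_e}\mid\mathcal F_e]-\mathbb E[W^{n,j_e}\mid\mathcal F_{e-1}]$ has $i$-th coordinate $-Z_e$. Its squared norm is then at least $\operatorname{cap}_i(a)Z_e^2$. For each fixed layer, the martingale differences are orthogonal. Therefore

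$$\sum_i\operatorname{cap}_i(a)\Pr(A_i>a)\;\mathbb E\sum_{e:\,i_e=i}Z_e^2\le\sum_{n,j}\mathbb E\|W^{n,j}\|_a^2. \tag{9}$$

It remains to bound the $Z_e$ from below. Fix $i$ with $32b_i\le a$. At most one job of $i$ starts before $t_n$ and ends in $(t_n,t_{n+1}]$. Call its load $m^n$, or put $m^n=0$ if there is none. The intervals $[x_e,x_e+m_e)$ of the jobs that $i$ starts in window $n$ cover $[m^n,\Delta_i^n)$. If $x_e\le\Delta_i^n-2\kappa$, then $W_i^{n,j_e}=\kappa$. So, summing over these jobs,

$$\sum_em_eW_i^{n,j_e}\ge\kappa(\Delta_i^n-2\kappa-m^n).$$

Sum over $n$ and take expectations. We have $2\kappa\nu\le\bar U/4$, and $\mathbb E\sum_nm^n\le\sqrt{\nu Q_i}\le\bar U/4$. Since $m_e$ is $\mathcal F_{e-1}$-measurable, (7) gives $\mathbb E\sum_{e:\,i_e=i}m_eZ_e\ge\kappa\bar U/4$. By Cauchy–Schwarz,

$$\mathbb E\sum_{e:\,i_e=i}Z_e^2\ge\frac{\kappa^2\bar U^2}{16Q_i}=\frac{a^2T}{2^{12}v^2b_i}.$$

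Insert this into (9) and compare with (8). ∎

Very long jobs stop the whole network, so all their scales can be treated together.

**Lemma 5.** *With $a^*=512vH$, we have $\sum_i\mathbb E[A_i;\,a^*<A_i\le T]/b_i\le16$.*

*Proof.* Put job $e$ in group $k$ if $2Hk\le U(s_e)<2H(k+1)$. During a job, the progress of its worker is constant, so $U$ rises by at most $2H$. Hence every job of group $k$ ends by the time any job of a group $k'\ge k+2$ starts.

Let $\tilde X_e=X_e\mathbf 1\{a^*<X_e\le T\}$, and let $M_k$ be the largest $\tilde X_e$ in group $k$. Jobs with $\tilde X_e>0$ lie in $[0,2T]$. Treating even and odd $k$ separately gives $\sum_kM_k\le4T$. By Lemma 1, the loads of one worker within one group sum to at most $4H+1\le5H$.

Put $c_i=Q_i/\bar U=b_i/v$ and $y=\sum_i\mathbb E[A_i;\,a^*<A_i\le T]/c_i$. Suppose that $y>16v$. Let $\lambda=16v/y$, and give job $e$ the $\mathcal F_{e-1}$-measurable weight $\omega_e=\lambda\min(1,m_e/c_{i_e})\le1$. From $\min(m,c)\ge m-m^2/(4c)$ and (7),

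$$\tfrac12\bar U\le\mathbb E\sum_{e:\,i_e=i}\min(m_e,c_i)\le\tfrac32\bar U,\qquad\text{so}\qquad 8T\le\mathbb E\sum_e\omega_e\tilde X_e\le24T .$$

Numbers in $[0,1]$ satisfy $\sum_e\omega_e\prod_{e'<e}(1-\omega_{e'})\le1$. Apply this to the jobs of group $k$ with $\tilde X_e>0$. With both sums restricted to the group, we get

$$M_k\ge\sum_e\omega_e\tilde X_e\Big(1-\sum_{e'<e}\omega_{e'}\mathbf 1\{\tilde X_{e'}>0\}\Big).$$

Given $\mathcal F_{e'}$, the expected sum of $\omega_e\tilde X_e$ over later jobs of the same group is at most $5H\lambda y=80vH$. Also $\mathbb E\sum_{e'}\omega_{e'}\mathbf 1\{\tilde X_{e'}>0\}\le24T/a^*$. Thus

$$4T\ge8T-80vH\cdot24T/a^*=4.25\,T,$$

a contradiction. So $y\le16v$, which is the claim. ∎

**Theorem 3.** *There is a universal constant $c>0$ such that, for every reversible network and all duration laws with finite means,*

$$\frac{c\,\Theta}{1+\log_2H}\le\tau^*\le4\Theta .$$

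*Proof.* The upper bound is Theorem 2. Put $\Lambda=1+\log_2H$. We show that every policy has $v\ge c\Theta/\Lambda$ for all large $T$. This is clear if $\bar U<4H$, so assume otherwise.

By (4), durations up to $\theta_i/8$ contribute at most $\frac9{64}\pi_i\theta_i^2$ to $\mathbb E[A_i^2\operatorname{cap}_i(A_i)]=\frac12\pi_i\theta_i^2$. So for large $T$,

$$\pi_i\theta_i^2\le4\,\mathbb E[A_i^2\operatorname{cap}_i(A_i);\ \theta_i/8<A_i\le T]. \tag{10}$$

Let $\Gamma=\{i:\theta_i\ge512(b_i+v)\}$. Take $i\in\Gamma$ and $\theta_i/8<A_i\le\min(a^*,T)$, and let $a$ be the integer power of two with $a<A_i\le2a$. Then $32(b_i+v)<a<512vH$, and $A_i^2\operatorname{cap}_i(A_i)\le4a^2\operatorname{cap}_i(a)$. At most $5\Lambda$ values of $a$ occur, and Lemma 4 applies to each. For $A_i>a^*$ we use $A_i^2\operatorname{cap}_i(A_i)\le\Theta A_i$ and Lemma 5. Thus (10) gives

$$\sum_{i\in\Gamma}\frac{\pi_i\theta_i^2}{b_i}\le C\Lambda(v+\Theta)$$

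for a universal constant $C$. By (7), workers outside $\Gamma$ contribute at most $2048v$ to $\Theta$. Cauchy–Schwarz and (7) now give

$$\Theta\le2048v+\sqrt{3v\cdot C\Lambda(v+\Theta)} .$$

Hence $\Theta=O(\Lambda v)$. ∎

**Removing the Logarithm.** The logarithm arises because each time scale is charged separately. On homogeneous networks a different argument adds the scales up.

**Assumption 3.** All $A_i$ have the law of one variable $A$. The matrix $P$ is symmetric, and $p_k=P^k(i,i)$ does not depend on $i$. For some $\delta\in(0,1]$, we have $p_{2k}\ge\delta p_k$ for all even $k\ge2$.

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $I-P$, and define

$$g(s)=\frac1N\sum_j\frac1{s+\lambda_j}=\sum_{l\ge0}\frac{p_l}{(1+s)^{l+1}},\qquad \varphi(x)=\frac{x^2}{g(1/x)} .$$

Then $\varphi(x)/x$ is nondecreasing, $\varphi(x)/x^2$ is nonincreasing, and $x\le\varphi(x)\le x+x^2$. For constant $\theta$ we have $\operatorname{cap}_i(a)=1/(Ng(\Theta/a))$. So $\Phi$ preserves constant vectors, and (6) reduces to $\theta_i=\Theta$ with

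$$\mathbb E\,\varphi(A/\Theta)=\tfrac12 . \tag{11}$$

A *block* is a set of consecutive hops. It *begins* when all earlier hops are complete. A job of worker $i$ is *eligible* for a block if, when the job starts, the block has begun and still contains an uncompleted hop out of $i$. That hop is carried by this job or a later one. So a block lasts at least as long as each of its eligible jobs.

**Lemma 6.** *Let Assumption 3 hold, and put $\gamma=2^{-20}\delta^7$. Fix a schedule in which every worker runs infinitely many jobs. Fix a block of $2k$ hops, with $k\ge2$ even, and condition on the token's path until the block begins. Then, with probability at least $\gamma$, the block has at least $\gamma\varphi(k)$ eligible jobs.*

*Proof.* Let the block begin at worker $x$. Let $\rho_e$ be the probability that job $e$ carries one of its last $k$ hops.

Run two independent tokens from the beginning of the block. Order their hops by time, breaking ties in favor of the first token. The identity of the next mover is determined by the past. Fix $n$, and let $Y,Y'$ be the positions after $j\le n$ hops in total. Since $P$ is symmetric, $P^{n-j}(Y,Y')$ is a martingale in $j$. So the tokens are at the same worker after $n$ hops in total with probability $p_n$.

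A job that carries one of the last $k$ hops of both tokens gives such a meeting for some $n\in[2k,4k)$, and different jobs give different $n$. The spectral decomposition gives $p_n\le p_{2k}$ for $n\ge2k$. Hence

$$\sum_e\rho_e^2\le2kp_{2k}. \tag{12}$$

Let $h_i=\sum_{e:\,i_e=i}\rho_e=\sum_{l=k}^{2k-1}P^l(x,i)$. In unweighted norms,

$$\|h\|_2^2=\sum_{l,l'=k}^{2k-1}p_{l+l'}\ge\tfrac12k^2p_{4k},\qquad\|h\|_\infty\le kp_k .$$

The first bound keeps the terms with $l+l'$ even. The second holds because, by Cauchy–Schwarz, every entry of $P^k$ is at most $p_k$.

Call a job *early* if it is among the first $\lfloor\delta k/16\rfloor$ jobs that its worker starts once the block has begun. Call the subsequent jobs *late*. Split $h=h^{\rm early}+h^{\rm late}$ accordingly. By Cauchy–Schwarz and (12),

$$\|h^{\rm early}\|_2^2\le\tfrac18\delta k^2p_{2k}\le\tfrac14\|h\|_2^2 .$$

Therefore $\|h^{\rm late}\|_1\ge\|h\|_2^2/(4\|h\|_\infty)\ge\delta^2k/8$.

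Let $S\le k$ count those of the last $k$ hops that are carried by late jobs. Then $\mathbb ES\ge\delta^2k/8$, so $S\ge\delta^2k/16$ with probability at least $\delta^2/16$. Let $V_i$ count those of the last $k$ hops that leave $i$. Then

$$\mathbb E\sum_iV_i^2\le2k\sum_{l<k}p_l\le6k\,g(1/k).$$

So with probability at least $\delta^2/32$, both $S\ge\delta^2k/16$ and $\sum_iV_i^2\le192k\,g(1/k)/\delta^2$.

By Cauchy–Schwarz, at least $S^2/\sum_iV_i^2$ workers carry the token with a late job. Each of them has at least $\delta k/16$ eligible jobs. On the event above, the product of these two numbers is at least $\gamma\varphi(k)$. ∎

**Theorem 4.** *Under Assumption 3, for every duration law with finite mean, $c_\delta\Theta\le\tau^*\le4\Theta$. Here $\Theta$ solves (11), and $c_\delta>0$ depends only on $\delta$.*

*Proof.* For $k=2,4,8,\dots$, say that a duration has *class* $k$ if it lies in $(\Theta k/8,\Theta k/4]$. Let $q_k$ be the probability of class $k$. Durations up to $\Theta/4$ contribute at most $5/16$ to (11), and $\varphi(k/4)\le\varphi(k)/4$. Hence $\sum_kq_k\varphi(k)\ge3/4$.

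Choose a power of two $k_0$ with $\sum_{k\le k_0}q_k\varphi(k)\ge1/2$. Put $n_k=\lceil\gamma\varphi(k)\rceil$ and $\chi=\sum_{k\le k_0}q_kn_k$, so that $\chi\ge\gamma/2$.

Fix a policy and a horizon $T$, and let all workers run without idling after $T$. For each $k\le k_0$, partition the hops into consecutive blocks of size $2k$. These partitions are nested. Call the blocks of size $2k_0$ *epochs*. A job *marks* a block of size $2k$ if it has class $k$ and is among the first $n_k$ eligible jobs of that block. A marked block lasts at least $\Theta/16$ per hop.

Let $E_m$ be the event that epoch $m$ begins by time $T$. Fix a hop of this epoch, and let $J$ be the total number of marks on the blocks that contain it. Add the token's whole path to $\mathcal F_0$. This does not change the conditional laws of the durations. Whether job $e$ is among the first $n_k$ eligible jobs of a block is then determined by $\mathcal F_{e-1}$, and for an eligible job so is $E_m$. By Lemma 6,

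$$\mathbb E[J;E_m]\ge\gamma\chi\Pr(E_m).$$

Each job contributes at most one mark to $J$, because the classes are disjoint. After the first mark, the conditional expected number of further marks is at most $\chi$. Hence

$$\Pr(J\ge1,\,E_m)\ge\frac{\gamma\chi}{1+\chi}\Pr(E_m)\ge\frac{\gamma^2}4\Pr(E_m).$$

Let $G_m$ be $\Theta/16$ times the number of hops of epoch $m$ that lie in a marked block. Maximal marked blocks are disjoint, so the epoch lasts at least $G_m$. Also $G_m\le\Theta k_0/8$. Therefore

$$T+\frac{\Theta k_0}8\ge\sum_m\mathbb E[G_m;E_m]\ge\frac{\gamma^2\Theta}{64}\cdot2k_0\sum_m\Pr(E_m)\ge\frac{\gamma^2\Theta}{64}\,\mathbb EK(T).$$

Letting $T\to\infty$ gives $\tau\ge\gamma^2\Theta/64$. ∎

## 6 Performance Evaluation

### 6.1 System Setup

The evaluation is analytical.

**Topologies.** We use the weights of [1] with equal data sizes and identical workers. The network is either the torus $\mathbb Z_n^d$, with $d$ fixed, $n\ge3$ and $N=n^d$, or the complete graph. Constants in $\asymp$ and $\gtrsim$ may depend on $d$ and on the tail index $\alpha$ below.

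We use standard random walk estimates [16]. On the torus, $p_k\asymp k^{-d/2}+1/N$ for even $k\ge2$. The hitting time $H$ has order $N^2$, $N\log N$ and $N$ for $d=1$, $d=2$ and $d\ge3$, respectively. On the complete graph, $p_k=1/N$ for $k\ge1$, and $H=N$.

So Assumption 3 holds with $\delta$ independent of $N$. Summing the series for $g$ gives, for $x\ge1$,

$$\varphi(x)\asymp\min\{\psi(x),Nx\},\qquad \psi(x)=\begin{cases}x^{3/2},&d=1,\\ x^2/\log(2+x),&d=2,\\ x^2,&d\ge3\text{ or complete graph.}\end{cases} \tag{13}$$

**Benchmarks.** We compare the optimum with three mechanisms.

1. *Uncontrolled ADFL* never keeps a worker idle.
2. *Synchronous DFL* starts a worker's next round when it and its neighbors have finished the current one. Its time per step is its long-run time per round.
3. A policy has *staleness cap* $\Omega$ if job $e$ always ends by the time job $e+\Omega$ starts. A hard bound of order $\Omega$ on the age of cached models, counted in rounds as in [1], forces this.

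These comparisons concern policies on the same network. They do not rank networks, because the bias of $\mathbf w^\circ$ also depends on the topology.

### 6.2 Evaluation Results

**The Impact of Topology.**

**Theorem 5.** *Fix a duration law with finite mean and one of the families above. If $\mathbb E\psi(A)<\infty$, then Algorithm 1 has bounded time per step as $N\to\infty$. Otherwise $\tau^*\to\infty$.*

*Proof.* By Theorems 2 and 4, it suffices to study $\Theta$. If $\mathbb E\psi(A)<\infty$, then $\mathbb E\varphi(A)\le C$ uniformly in $N$, by (13). For $\Theta\ge1$, equation (11) gives $\frac12\le C/\Theta$, so $\Theta$ is bounded.

Conversely, suppose that $\Theta\le B$ for some $B\ge1$ along a sequence $N\to\infty$. Then $\mathbb E\varphi(A)\le B^2\,\mathbb E\varphi(A/B)\le B^2/2$. Monotone convergence in (13) gives $\mathbb E\psi(A)<\infty$. ∎

**Performance Comparison.** Let $d_G$ be the diameter of the network.

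**Theorem 6.** *On the networks above, let $\Pr(A>x)=x^{-\alpha}$ for $x\ge1$. Assume $1<\alpha<3/2$ on the ring and $1<\alpha<2$ otherwise. Then:*

- *(a) $\tau^*\asymp N^{1/\alpha}H^{1/\alpha-1}$, and Algorithm 1 attains this order.*
- *(b) Uncontrolled ADFL has $\tau\gtrsim N^{1/(\alpha-1)}/H$.*
- *(c) Synchronous DFL has time per round $\gtrsim N^{1/\alpha}d_G^{1/\alpha-1}$.*
- *(d) Every policy with staleness cap $\Omega$ has $\tau\gtrsim N\Omega^{1/\alpha-1}$.*

*Proof.* (a) Lemma 3 gives $\Theta\ge2$. By (11) and (13),

$$1\asymp\Theta^{-1}+\Theta^{-\alpha}\int_1^\infty x^{-\alpha-1}\min\{\psi(x),Nx\}\,dx .$$

The two terms of the minimum cross at $x\asymp H$. In the stated range of $\alpha$, the integral is dominated by this scale and has order $NH^{1-\alpha}\gtrsim1$. Solving for $\Theta$ and applying Theorems 2 and 4 gives (a).

(b) Call a time window *covered* if a single job runs throughout it. By Lemma 1, $U$ rises by at most $2H$ on a covered window. The same holds on any half-open window of length one, because $A\ge1$.

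By the renewal theorem, a given worker covers a late window of length $\ell\ge1$ with limiting probability $\mathbb E(A-\ell)^+/\mathbb EA=\ell^{1-\alpha}/\alpha$. Put $\ell_0=N^{1/(\alpha-1)}$. Workers are independent, so the limiting probability that the window is uncovered is at most $\exp(-(\ell_0/\ell)^{\alpha-1}/\alpha)$.

Cut time into windows of length $2^{j_0}\in(\ell_0/2,\ell_0]$. Repeatedly halve every uncovered window longer than one. Each halving adds one piece, so the long-run expected number of pieces per unit time is at most

$$2^{-j_0}+\sum_{j=1}^{j_0}2^{-j}\exp\big(-(\ell_0/2^j)^{\alpha-1}/\alpha\big)\lesssim1/\ell_0 .$$

Each piece adds at most $2H$ to $U$, so $\tau\gtrsim\ell_0/H$.

(c) Every job of round $k$ ends by the time any job of round $k+d_G$ starts. Group the rounds $d_G$ at a time. Alternate groups are disjoint in time, and each lasts at least as long as the longest of its $Nd_G$ jobs. The maximum of $n$ durations has mean $\asymp n^{1/\alpha}$, and the law of large numbers gives (c).

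(d) Let $n(T)$ be the number of jobs started by time $T$. Lemma 2 and Cauchy–Schwarz give $U(T)\le2n(T)/N$. Group the jobs $2\Omega$ at a time. The first $\Omega$ jobs of a group end by the time the next group starts. The durations are i.i.d., so the renewal theorem gives $\limsup\mathbb En(T)/T\lesssim\Omega^{1-1/\alpha}$. This proves (d). ∎

**Table 2.** Time per step for Pareto durations, with $\alpha$ as in Theorem 6.

| Topology | Optimal control (exact order) | Uncontrolled ADFL (at least) | Synchronous DFL (at least) |
|---|---|---|---|
| Ring | $N^{3/\alpha-2}$ | $N^{1/(\alpha-1)-2}$ | $N^{2/\alpha-1}$ |
| Planar torus | $N^{2/\alpha-1}(\log N)^{1/\alpha-1}$ | $N^{1/(\alpha-1)-1}/\log N$ | $N^{3/(2\alpha)-1/2}$ |
| Complete graph | $N^{2/\alpha-1}$ | $N^{1/(\alpha-1)-1}$ | $N^{1/\alpha}$ |

In every row, optimal control beats both benchmarks by a power of $N$. On a ring with $\alpha=4/3$, the three entries are $N^{1/4}$, $N$ and $N^{1/2}$. So both too much and too little control slow training in this model, which agrees qualitatively with the experiments of [1]. By parts (a) and (d), a hard staleness cap can attain the optimal order only if it allows $\Omega\gtrsim NH$ rounds.

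## 7 Conclusion

For ADFL with fixed reversible weights and independent, non-preemptive update times, the capacity equations (6) determine the best time per step up to a factor $O(1+\log H)$. Independent timers achieve this, so a coordinator can gain at most that factor during training. For identical workers on tori of fixed dimension and on complete graphs, it can gain only a constant factor, and one moment of the update time decides scalability.

We have not settled whether the logarithm is needed on general networks. Changing topologies, nonconvex losses, and mechanisms that abort updates or discard stale models are outside our results.
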